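\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newcommand{\bs}{\boldsymbol}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecm}{\mathbf{m}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\matP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{Identifiability for Mixtures of Joint Generalized Hyperbolic Models via Analytic Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A short proof is given that finite mixtures of joint generalized hyperbolic distributions are identifiable. A minimal linear relation among the densities is restricted to a line, and its exponential rates are compared before and after one turn around a branch point. No earlier identifiability theorem is used, not even in one dimension. The number of components and the dimensions of their subspaces need not be known.
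\end{abstract}

\section{Introduction}\label{sec:intro}

In model-based clustering, each component of a finite mixture is taken to describe a cluster. This interpretation requires identifiability, i.e., the mixture density must determine the components and their proportions. Identifiability is equivalent to linear independence of the component family \citep{yakowitz68}, and it is usually proved by finding one term that dominates all the others in a suitable limit \citep[e.g.,][]{teicher63,holzmann06}. For the generalized hyperbolic distribution (GHD), \citet{browne15} reduce the problem to one dimension and develop a theory of disjoint identifiable subfamilies, so that the parameter space can be treated in pieces. \citet[][App.~C]{tortora19} consider the multiple scaled GHD, using characteristic functions.

\citet{tang17} introduce the joint generalized hyperbolic distribution (JGHD) for high-dimensional data. Their Proposition~1 states that its finite mixtures are identifiable when the subspace dimensions $q_g$ are correctly specified. Their argument expands the characteristic function along a ray, extracts a triple of coefficients, selects a ray on which the triples of the components differ, and appeals to the univariate theorem of \citet{browne15}. However, the triple does not involve the skewness parameter. No such ray exists for two components that differ only in skewness, and so a further argument is needed.

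Complex analysis has been applied to other mixture families. \citet{fraiman24} use a theorem of Borel when the characteristic functions are entire and zero-free, a condition that the JGHD does not meet. \citet{le26} use a uniqueness theorem for rapidly decaying entire functions, and a recent preprint on logistic mixtures continues a linear relation to the complex singularities of the densities \citep{logistic26}. In a different setting, \citet{binyamini26} use monodromy to study algebraic independence of Bessel functions of generic order.

Herein, identifiability for the JGHD is proved directly from the density (Proposition~\ref{prop:main}). The idea is that all terms of a minimal linear relation must have the same exponential rate, and that this remains true after a turn around a branch point. Such a turn changes the sign of the exponent in at most one Bessel factor of each term, which allows the factors to be matched one at a time. The proof needs no characteristic function, no partition of the parameter space, and no separate univariate theorem. Its only inputs are Cauchy's theorem, the identity theorem, uniqueness of Fourier transforms, and the leading asymptotic term of the Bessel function. Two of its devices are borrowed: the choice of a generic direction from \citet{yakowitz68}, and the closing dominant-term argument from \citet{teicher63}.

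\section{Identifiability of a Mixture of JGHDs}\label{sec:method}

\subsection{The JGHD in Block Form}\label{sec:model}

A JGHD on $\R^p$ is specified by a dimension $0\le q<p$, an orthogonal matrix $\bs\Gamma$, location and skewness vectors $\bs\mu,\bs\beta\in\R^p$ and, for $j=0,\ldots,q$, a scale $\phi_j>0$, a concentration $\Omega_j>0$, and an index $\lambda_j\in\R$. Here, $j=0$ refers to the noise subspace, so that $\phi_0$ and $\Omega_0$ are the parameters $b$ and $\omega_0$ of \citet{tang17}. For $j=1,\ldots,q$, let $\matP_j$ be the orthogonal projection onto the $j$th column of $\bs\Gamma$, and let $\matP_0$ be the orthogonal projection onto the span of the remaining columns. Put $d_j=\operatorname{rank}\matP_j$, $\vecm=\bs\Gamma\bs\mu$, and $\bs\eta=\bs\Gamma\bs\beta$. In this notation, the JGHD density is
\begin{equation}\label{eq:density}
f(\vecx\mid\bs\theta)=\prod_{j=0}^q
\left[\frac{\Omega_j+\|\matP_j(\vecx-\vecm)\|^2/\phi_j}{\Omega_j+\|\matP_j\bs\eta\|^2/\phi_j}\right]^{\nu_j/2}
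\frac{K_{\nu_j}\bigl(\sqrt{Q_j(\vecx)}\bigr)\,e^{(\vecx-\vecm)'\matP_j\bs\eta/\phi_j}}{(2\pi\phi_j)^{d_j/2}K_{\lambda_j}(\Omega_j)},
\end{equation}
where $K_\nu$ is the modified Bessel function of the third kind, $\nu_j=\lambda_j-d_j/2$, and
\[
Q_j(\vecx)=\bigl[\Omega_j+\|\matP_j\bs\eta\|^2/\phi_j\bigr]\bigl[\Omega_j+\|\matP_j(\vecx-\vecm)\|^2/\phi_j\bigr].
\]
The density depends only on
\[
\bs\theta=\bigl(\vecm,\ \bs\eta,\ \{(\matP_j,\phi_j,\Omega_j,\lambda_j):j=0,\ldots,q\}\bigr),
\]
in which the $q+1$ blocks form an unordered set. Accordingly, $\bs\theta$ is the most that can be identified. If the blocks are labelled by the convention $\phi_1>\cdots>\phi_q>b$, then $\bs\theta$ determines all of the original parameters up to the choice of an orthonormal basis within each block.

\subsection{Bessel Functions and Exponential Rates}\label{sec:rates}

For real $\nu$, write $B_\nu(z)=z^\nu K_\nu(z)$. This function is holomorphic on the Riemann surface of $\log z$, and
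\begin{equation}\label{eq:bessel}
B_\nu(z)=\sqrt{\pi/2}\;z^{\nu-1/2}e^{-z}\,[1+O(1/|z|)]
\quad\text{as }|z|\to\infty,\text{ uniformly for }|\arg z|\le\pi
\end{equation}
\citep[see][Sec.~7.23]{watson44}. In particular, for each $c>0$, the function $e^zB_\nu(z)$ is $O(|z|^{\nu-1/2})$ throughout $|z|\ge c$, $|\arg z|\le\pi$.

The following lemma is a variant of a classical theorem of Carlson \citep[see][Sec.~5.8]{titchmarsh39}. A proof is included for completeness.

\begin{Lemma}\label{lem:rates}
Let $H=\{t\in\mathbb C:\im t\ge R\}$, where $R>0$. Let $h_1,\ldots,h_G$ be holomorphic in a neighbourhood of $H$ and $O(|t|^N)$ on $H$, for some integer $N$. Suppose that $\sum_g e^{a_gt}h_g(t)=0$ on $H$, where $a_1,\ldots,a_G$ are real. Then the terms with the largest $a_g$ sum to zero on $H$.
\end{Lemma}

\begin{proof}
Let $a=\max_g a_g$, and take $\varepsilon>0$ such that $a_g\le a-\varepsilon$ whenever $a_g<a$. The function
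\[
F(t)=t^{-N-2}\sum_{a_g=a}h_g(t)=-t^{-N-2}\sum_{a_g<a}e^{(a_g-a)t}h_g(t)
\]
satisfies $|F(t)|\le C|t|^{-2}\min\{1,e^{-\varepsilon\re t}\}$ on $H$. For $s$ in the strip $0<\re s<\varepsilon$, it follows that $|F(t)e^{st}|\le C|t|^{-2}e^{-(\im s)(\im t)}$ on $H$. Therefore,
\[
L(s)=\int_{\im t=R}F(t)e^{st}\,dt
\]
is holomorphic in the strip. When $\im s>0$, closing the contour by large semicircles in $H$ gives $L(s)=0$. Hence $L$ vanishes on the whole strip. Taking $\re s=\varepsilon/2$ shows that the integrable function $x\mapsto F(x+iR)e^{\varepsilon x/2}$ has zero Fourier transform. Thus $F$ vanishes on the line $\im t=R$, and so on $H$.
\end{proof}

\subsection{Model Identifiability}\label{sec:ident}

Definition~\ref{def:product} records the only features of \eqref{eq:density} that are needed for linear independence.

\begin{Definition}\label{def:product}
A Bessel product is a function on $\R^p$ of the form
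\[
u(\vecx)=e^{\bs\delta'\vecx}\prod_{j=0}^qB_{\nu_j}\Bigl(\sqrt{Q_j(\vecx)}\Bigr),
\]
where $q\ge0$, $\bs\delta\in\R^p$, $\nu_j\in\R$, and the $Q_j$ are everywhere positive polynomials of degree two such that the range of $(Q_0,\ldots,Q_q)$ contains $[c,\infty)^{q+1}$ for some $c$. Its label consists of $\bs\delta$ and the unordered set $\{(Q_j,\nu_j):j=0,\ldots,q\}$.
\end{Definition}

Note that the range condition prevents any two of $Q_0,\ldots,Q_q$ from being proportional.

\begin{Prop}\label{prop:indep}
Bessel products with distinct labels are linearly independent.
\end{Prop}

\begin{proof}
Suppose otherwise, and take a nontrivial relation
\begin{equation}\label{eq:relation}
\sum_{g=1}^Gc_gu_g(\vecx)=0,\qquad\vecx\in\R^p,
\end{equation}
with distinct labels and with $G$ as small as possible. Then every $c_g$ is nonzero, and no nonempty proper subsum vanishes identically. Let $\bs\delta_g$ be the vector and $\mathcal Q_g$ the set of quadratics in the label of $u_g$, and put $\mathcal Q=\bigcup_g\mathcal Q_g$.

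\medskip\noindent\textbf{Step 1: a generic line.}
A finite product of nonzero real-analytic functions on $\R^p$ is nonzero. Hence there is a point $\vecv$ at which none of the following functions vanishes:
\begin{enumerate}
\item[(i)] the nonempty proper subsums of \eqref{eq:relation};
\item[(ii)] the homogeneous part of degree two of each $Q\in\mathcal Q$;
\item[(iii)] $Q(\vecx)/Q(\mathbf 0)-S(\vecx)/S(\mathbf 0)$, for non-proportional $Q,S\in\mathcal Q$;
\item[(iv)] $(\bs\delta_g-\bs\delta_k)'\vecx$, for $\bs\delta_g\ne\bs\delta_k$.
\end{enumerate}
By (ii) and positivity, each $Q\in\mathcal Q$ factors along the line $\vecx=t\vecv$ as
\[
Q(t\vecv)=\alpha_Q^2(t-\zeta_Q)(t-\bar\zeta_Q),\qquad\alpha_Q>0,\quad\im\zeta_Q>0.
\]
If $\zeta_Q=\zeta_S$, then $Q(\vecv)/Q(\mathbf 0)=S(\vecv)/S(\mathbf 0)$, and so $Q$ and $S$ are proportional by (iii). Consequently, the pair $(\zeta_Q,\alpha_Q)$ determines $Q$ within $\mathcal Q$, and different members of one $\mathcal Q_g$ have different roots.

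\medskip\noindent\textbf{Step 2: the rates agree.}
Let $H=\{\im t\ge R\}$, where $R=1+\max_Q\im\zeta_Q$. Starting at a real point to the right of all the roots, continue the relation $\sum_gc_gu_g(t\vecv)=0$ vertically into $H$. Then $\sqrt{Q(t\vecv)}$ becomes
\[
r_Q(t)=\alpha_Q\,(t-\zeta_Q)^{1/2}(t-\bar\zeta_Q)^{1/2},
\]
with principal square roots. Both $t-\zeta_Q$ and $t-\bar\zeta_Q$ have imaginary part at least one on $H$, so that
\[
0<\arg r_Q(t)<\pi,\qquad|r_Q(t)|\ge\alpha_Q,\qquad r_Q(t)=\alpha_Qt+O(1)\qquad(t\in H).
\]
By \eqref{eq:bessel}, the $g$th term has the form $e^{a_gt}h_g(t)$, where $h_g$ is as in Lemma~\ref{lem:rates} and the rate is
\begin{equation}\label{eq:rate}
a_g=\bs\delta_g'\vecv-\sum_{Q\in\mathcal Q_g}\alpha_Q.
\end{equation}
By Lemma~\ref{lem:rates}, the terms of largest rate sum to zero on $H$. Continuing back, this subsum vanishes for all real $t$, including $t=1$. By (i), it is the whole sum, i.e., $a_1=\cdots=a_G$.

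\medskip\noindent\textbf{Step 3: one turn around a root.}
Fix $Q\in\mathcal Q$. Continue the relation further, along a loop based in $H$ that avoids all the roots, winds once clockwise around $\zeta_Q$, and does not wind around any other root. This replaces $r_S$ by $e^{-i\pi}r_S$ if $\zeta_S=\zeta_Q$, and leaves $r_S$ and its argument unchanged otherwise. Because $-\pi<\arg(e^{-i\pi}r_S)<0$ on $H$, the estimate \eqref{eq:bessel} still applies, and the rate of the $g$th term is now
\[
a_g^*=\begin{cases}
a_g+2\alpha_S&\text{if }\mathcal Q_g\text{ has a (necessarily unique) member }S\text{ with }\zeta_S=\zeta_Q,\\
a_g&\text{otherwise.}
\end{cases}
\]
Exactly as in Step~2, Lemma~\ref{lem:rates} and (i) give $a_1^*=\cdots=a_G^*$. Now, $a_g^*-a_g=2\alpha_Q>0$ for at least one $g$ and, therefore, for all $g$. Thus every $\mathcal Q_g$ has a member $S$ with $(\zeta_S,\alpha_S)=(\zeta_Q,\alpha_Q)$, and $S=Q$ by Step~1. Because $Q$ was arbitrary, all the $\mathcal Q_g$ equal $\mathcal Q=\{Q_0,\ldots,Q_q\}$. By \eqref{eq:rate} and (iv), all the $\bs\delta_g$ equal a common vector $\bs\delta$.

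\medskip\noindent\textbf{Step 4: the indices.}
The labels can now differ only in the vectors $\bs\nu_g=(\nu_{0g},\ldots,\nu_{qg})'$, which must therefore be distinct. Choose $\vecw\in(0,\infty)^{q+1}$ so that the numbers $\vecw'\bs\nu_g$ are distinct. For each large $y$, the range condition provides an $\vecx$ with $\sqrt{Q_j(\vecx)}=y^{w_j}$ for all $j$. Evaluate \eqref{eq:relation} at this point and divide by $e^{\bs\delta'\vecx}\prod_jB_0(y^{w_j})$. By \eqref{eq:bessel},
\[
\sum_{g=1}^Gc_g\,y^{\vecw'\bs\nu_g}\,[1+o(1)]=0\qquad\text{as }y\to\infty.
\]
The coefficient of the largest power of $y$ must be zero, which is a contradiction.
\end{proof}

\begin{Prop}\label{prop:main}
Finite mixtures of JGHDs are identifiable. Specifically, suppose that
\[
\sum_{g=1}^G\pi_gf(\vecx\mid\bs\theta_g)=\sum_{g=1}^{\tilde G}\tilde\pi_gf(\vecx\mid\tilde{\bs\theta}_g)
\]
for almost all $\vecx\in\R^p$, where each side has positive mixing proportions and pairwise distinct parameters. Then $G=\tilde G$ and, after relabelling, $\pi_g=\tilde\pi_g$ and $\bs\theta_g=\tilde{\bs\theta}_g$ for all $g$. In particular, $q_g=\tilde q_g$.
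\end{Prop}

\begin{proof}
The density \eqref{eq:density} is a positive multiple of the Bessel product with indices $\nu_j$, vector $\bs\delta=\sum_j\matP_j\bs\eta/\phi_j$, and quadratics
\[
Q_j(\vecx)=A_j\bigl[\Omega_j\phi_j+\|\matP_j(\vecx-\vecm)\|^2\bigr],\qquad A_j=\Omega_j/\phi_j+\|\matP_j\bs\delta\|^2.
\]
The range condition holds because the $\matP_j$ project onto mutually orthogonal nonzero subspaces.

The label determines $\bs\theta$. Indeed, the Hessian $2A_j\matP_j$ of $Q_j$ gives $A_j$ and $\matP_j$. The minimizers of $Q_j$ give $\matP_j\vecm$, and its minimum value gives $\Omega_j\phi_j$. Together with $\Omega_j/\phi_j=A_j-\|\matP_j\bs\delta\|^2$, this gives $\Omega_j$ and $\phi_j$. Finally, $\lambda_j=\nu_j+d_j/2$, $\vecm=\sum_j\matP_j\vecm$, and $\bs\eta=\sum_j\phi_j\matP_j\bs\delta$.

By Proposition~\ref{prop:indep}, densities with distinct $\bs\theta$ are therefore linearly independent. The two mixtures agree everywhere, by continuity, and so they assign the same weight to each $\bs\theta$.
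\end{proof}

\section{Illustrations}\label{sec:illus}

\subsection{Four Hyperbolic Densities}

Take $p=1$, $q=0$, $\mu=0$, $\lambda_0=1$, and $\Omega_0\phi_0=1$. Then the density is proportional to
\[
u_{\delta,\alpha}(x)=\exp\bigl\{\delta x-\alpha\sqrt{1+x^2}\bigr\},\qquad|\delta|<\alpha.
\]
In the combination $u_{0,1}+u_{0,3}-u_{1,2}-u_{-1,2}$, the leading terms cancel in pairs as $x\to\infty$, and again as $x\to-\infty$. A comparison of leading terms on the real line therefore cannot show that this combination is nonzero. In the proof above, with $v=1$, Step~2 forces the terms of a minimal relation to share the rate $\delta-\alpha$, and a turn around $\zeta=i$ forces them to share $\delta+\alpha$. No two of the four functions share both.

\subsection{GHDs and Multiple Scaled GHDs}

The multiple scaled GHD is the case $q=p-1$ of \eqref{eq:density}, and so it is covered by Proposition~\ref{prop:main}. The GHD with a general scale matrix $\bs\Sigma$, as parameterized by \citet{browne15}, is a multiple of a Bessel product with one factor, for which $\bs\delta=\bs\Sigma^{-1}\bs\beta$, $\nu_0=\lambda-p/2$, and
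\[
Q_0(\vecx)=[\omega+\bs\beta'\bs\Sigma^{-1}\bs\beta][\omega+(\vecx-\bs\mu)'\bs\Sigma^{-1}(\vecx-\bs\mu)].
\]
Two probability densities with the same label are equal. Hence Proposition~\ref{prop:indep} also shows that a finite mixture of distinct GHDs determines its component densities and their proportions. The same is true when GHD and JGHD components occur in one mixture.

\section{Conclusion}\label{sec:con}

Identifiability of finite mixtures of JGHDs was obtained by comparing exponential rates along two paths in the complex plane. The argument covers the whole parameter space, including components that differ only in skewness, and it identifies the subspace dimensions along with the other parameters. The univariate theorem, on which the earlier argument relied, is recovered as a special case. Limiting families such as the variance-gamma and skew-$t$ lie outside the JGHD parameter space and were not considered.

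\end{document}
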